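# The Cost of Delayed Adaptivity in Multiplayer Bandits without Collision Information or Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m\ge2$ labeled players on $K>m$ arms who observe only their own rewards and share no randomness. Regret $\tilde O(\sqrt T)$ is achievable against an oblivious adversary, while a fully adaptive adversary forces linear regret. For fixed $m$ and $K$, we determine the rates in between up to logarithmic factors. If the adversary sees all actions after a delay of $d$ rounds, and the players know $d$, the minimax regret is $\tilde\Theta(\sqrt T+T/d)$.

More generally, if a known observation schedule gives the adversary $N$ rounds of adaptivity, we obtain expected regret
$$O\big(m^{3/2}\sqrt{KT}\log^{3/2}(KT)+K^3N\log^2(KT/N)\big).$$
A lower bound of $\Omega(\sqrt T+\min\{m,K-m\}N)$ holds even with collision information. The main step gives the players a fresh common key at regret cost $O(K^3\log^2(KT))$ in any period during which the adversary cannot react. The sender proves its identity by naming rounds and arms on which it was rewarded, and the receivers check that they were elsewhere.

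## Contents

1. Introduction
2. Related work
3. The algorithm in brief
4. Initialization
5. The slow-fast learner
6. Assignment and score communication
7. Proof of the main theorem
8. The lower bound

Appendix A. Public construction

## 1 Introduction

Players who share a set of arms, and earn nothing when they collide, must learn and coordinate through their rewards alone. Gan [Gan26] showed that they can do so with regret $\tilde O(\sqrt T)$, even when collisions are not announced and no randomness is shared. That theorem assumes that all rewards are fixed before play. Some restriction is needed, because an adversary who reacts to the previous round forces linear regret [BLPS20].

A jammer or a competing radio network lies between these extremes: it observes the players, but takes time to react. We determine how regret depends on that time. Up to logarithmic factors, a delay of $\sqrt T$ rounds is as good as obliviousness, and no shorter delay is.

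### 1.1 Model and result

Fix $2\le m<K$ and $T\ge1$, and write $[n]=\{1,\dots,n\}$. The players have labels $0,\dots,m-1$ and a common clock. In round $t$ the adversary chooses $r_t\in[0,1]^K$, and player $i$ chooses an arm $A_{i,t}$. The player's only feedback is
$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.$$
The players use independent private randomness and have no other means of communication. With $x(S)=\sum_{a\in S}x(a)$, their regret is
$$R_T=\mathbb E\Big[\max_{|S|=m}\sum_{t=1}^Tr_t(S)-\sum_{t=1}^T\sum_{i=0}^{m-1}Y_{i,t}\Big].$$

An *observation schedule* is a nondecreasing integer function $\varphi$ on $[T]$ with $0\le\varphi(t)<t$. The adversary knows the strategy and has unlimited computing power. It chooses $r_t$ from its own randomness and the labeled actions of rounds $1,\dots,\varphi(t)$. The players know $m,K,T$ and $\varphi$. Their own feedback is not delayed.

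Set $t_1=1$ and $t_{k+1}=\min\{t:\varphi(t)\ge t_k\}$, for as long as this set is nonempty. The number $N$ of these times is the *depth* of the schedule. They are the first rounds of $N$ consecutive intervals, which we call *windows*. An oblivious adversary has depth $1$, and a fully adaptive one has depth $T$. *Delay* $d$ means $\varphi(t)=\max\{t-d,0\}$, which has depth $\lceil T/d\rceil$.

Throughout, $C$ denotes a universal constant that may change from line to line.

**Theorem 1 (Upper bound).** *For every known schedule of depth $N$, there is a strategy without collision information or shared randomness such that, against every adversary with that schedule,*
$$R_T\le Cm^{3/2}\sqrt{KT}\log^{3/2}(KT)+CK^3N\log^2(KT/N).$$
*The strategy uses a fixed table of polynomial size, which the adversary may know, and polynomially many operations in exact real arithmetic.*

**Theorem 2 (Lower bound).** *For every schedule of depth $N$ and every strategy without shared randomness, some adversary with that schedule forces*
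$$R_T\ge\max\Big\{\sqrt{T/8},\ \frac{\min\{m,K-m\}}{72}\,N\Big\}.$$
*This holds even if each player observes its own collisions and the whole reward vector.*

**Corollary 3 (Known delay).** *Fix $m$ and $K$. For every known delay $d\in[T]$, the minimax regret $R_T^*$ satisfies*
$$\Omega\Big(\sqrt T+\frac Td\Big)\le R_T^*\le O\Big(\sqrt T\log^{3/2}(2T)+\frac Td\log^2(2d)\Big).$$

**Comparison with the previous bound.** For $N=1$, Gan [Gan26] proved a bound of $O(K^{5/2}\sqrt T\log^2(KT))$. The current arXiv version improves it to $O(m^{3/2}\sqrt{KT}\log^2(KT))$. Restarting that strategy in every window gives $\tilde O(\sqrt{NT})$ for fixed $m,K$, or $\tilde O(T/\sqrt d)$ for delay $d$. At $d=\sqrt T$ this is $T^{3/4}$, whereas Theorem 1 gives $T^{1/2}$. The first term of Theorem 1 retains the best published dependence on $m$ and $K$. Theorem 2 extends the linear lower bound of [BLPS20], which treats two players, three arms and $N=T$.

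A known lower bound on the delay suffices for Theorem 1, so one strategy has regret $\tilde O(\sqrt T)$ for all $d\ge\sqrt T$. We do not give a strategy that adapts to an unknown shorter delay. The logarithmic factors and the dependence on $m$ and $K$ are not matched by Theorem 2.

### 1.2 Why restarting is not enough

The adversary eventually sees everything that the players tell each other, so each window needs a new secret. Two costs must then be removed.

First, the initialization in [Gan26] is allowed a cost of order the square root of the horizon. Ours costs a polylogarithmic amount, however the zero rewards are arranged.

Second, learning must continue across windows. The slow players in [BLPS20, Gan26] follow a lazy Markov chain whose state has to stay hidden from the adversary. Our learner draws independent assignments and needs no secret to survive a window.

### 1.3 Why authentication is possible in this model

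Zero rewards can imitate collisions. Even an oblivious adversary can therefore make a listener hear several would-be senders.

The real sender knows something that the adversary does not. If it was rewarded on arm $a$ in round $t$, then no listener played $a$ in round $t$. It can broadcast this fact as a *claim*. If listeners play uniformly at random, a forged claim fixed in advance is false with probability $1/K$. Hence $O(K\log(KT))$ claims expose every forger. The same claims convince all listeners, so no replies are needed.

There is one complication. Whether a forged claim is heard may depend on the real sender's actions, which depend on the listener's earlier actions. We handle this with two hearing thresholds, between which lies a set of claims determined by the rewards alone.

### 1.4 Organization

Section 3 outlines the strategy and describes its table. Sections 4–6 treat initialization, learning and communication. Sections 7 and 8 prove the two theorems. Appendix A shows that the table exists.

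## 2 Related work

**Stochastic rewards.** Regret bounds without collision information were proved by Lugosi and Mehrabian [LM22] and by Huang, Combes and Trinh [HCT22]. With shared randomness, Bubeck, Budzinski and Sellke [BBS21] obtained square-root regret without collisions. See [BP24] for a survey.

**Adversarial rewards.** Alatur, Levy and Krause [ALK20] and Bubeck, Li, Peres and Sellke [BLPS20] studied oblivious adversaries. Shi and Shen [SS21] used coded collisions under restrictions on zero rewards. The division into slow and fast players is from [BLPS20].

We take three ideas from [Gan26]:

- charging communication to the number of positive rewards;
- sending a private index into a public table;
- handing over an assignment through a pending state and a spare arm.

Section 6 is a simplified form of that handover. The authentication in Section 4 and the learner in Section 5 are different from those in [Gan26].

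**Delayed adversaries and other tools.** Adversaries who react late have been studied in coding [DJLS10] and in consensus [RSS18]. Authentication through a fresh challenge that cannot be answered in time is the principle of distance bounding [BC93]. Pruning a decoded list with a short secret appears in [Lan04]. Replacing shared randomness by a short index goes back to [Ahl78, New91]. Our learner combines follow-the-perturbed-leader [KV05], analyzed through its potential as in [ALST14], with Exp3 and the optimistic bonus of Exp3.P [ACFS02].

## 3 The algorithm in brief

Player $0$ is the *coordinator* and the others are *followers*. Each window opens with an initialization, which ends with all players holding the same row of a public table.

Windows are divided into blocks of at most $H$ rounds. In each block, the followers first report their latest rewards. The coordinator then assigns them $m-1$ fresh arms and runs Exp3 on the other arms until the block ends. Scores and reports persist across blocks and windows. Any of these steps may be cut short by the end of its block or window, but then little reward was available during that step.

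### 3.1 Conventions

Once its randomness is fixed, the adversary has the following property, which is all that the upper bound uses.

> **(W)** The rewards of a window are determined by the history before that window.

Until Section 7 we assume $r_t\in\{0,1\}^K$. An observation equal to $1$ is a *success*. Put $\Lambda=\lceil\log_2(KT)\rceil$. For an interval $I$, let
$$\mu(I)=\frac1K\sum_{t\in I}\sum_ar_t(a).$$
We call $K\mu(I)$ the *support* of $I$.

Let $X$ be a sum of adapted $[0,1]$-valued variables over a fixed interval, and let $\bar X$ be the sum of their conditional means. Both $\exp(X-(e-1)\bar X)$ and $\exp((1-1/e)\bar X-X)$ have expectation at most one. So, with probability at least $1-2e^{-C_0\Lambda}$,
$$\bar X/2-C_0\Lambda\le X\le2\bar X+C_0\Lambda.\tag{1}$$
We then call $X$ *balanced*. We apply (1) to $(KT)^{O(1)}$ sums, and fix a universal $C_0\ge1$ large enough for all the resulting union bounds.

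### 3.2 The public table

Let $M=(KT)^5$. A *word* is a triple $(j,t,a)\in[M]\times\{0,\dots,T\}\times[K]$, with *tag* $j$ and *time* $t$. The set $\Omega$ of *questions* consists of the symbols
$$\mathrm{UP}(i,\ell,c),\quad\mathrm{DOWN}(i,\ell,c),\quad\mathrm{ACK}(i),\quad\mathrm{GO}(i),$$
where $i\in[m-1]$, $\ell\in[2\Lambda]$ and $c\in\{0,1\}$. Thus $|\Omega|\le10m\Lambda$.

Each word $v$ has a *row* $(z_t^v,\omega_t^v)_{t\in[T]}$, and all entries are sampled independently. The arm $z_t^v$ is uniform. The symbol $\omega_t^v$ is *idle* with probability $1/2$, and otherwise is a uniform question.

Fix a binary reward matrix. A *test* of $v$ is the sum over an interval of one of the following summands:

- **(a)** $K^{-1}\sum_{a\ne z_t^v}r_t(a)$;
- **(b)** $r_t(z_t^v)\mathbf 1\{\omega_t^v=\omega\}$;
- **(c)** $r_t(z_t^u)\mathbf 1\{z_t^v\ne z_t^u\}$;
- **(d)** $r_t(a)\mathbf 1\{z_t^v=a'\}$;
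- **(e)** $r_t(a)\mathbf 1\{z_t^v=a,\ \omega_t^v=\omega\}$.

Here $u\ne v$ is any word, $a,a'$ are any arms, and $\omega$ is any symbol. The mean of a test is taken over row $v$, with all other rows fixed. A tag is *good* for the matrix if every test of every word with that tag is balanced. Otherwise it is *bad*.

**Lemma 4 (Table).** *With probability at least $1-2^{-KT}$ over the table, every binary reward matrix has fewer than $3KT$ bad tags.*

The proof is in Appendix A. From now on, we fix such a table.

## 4 Initialization

### 4.1 Claims and adoption

Let $D\ge2$ be a universal integer, chosen in the proof below. Set
$$n_0=9K\Lambda,\qquad n_1=D^6K\Lambda,\qquad n_2=D^9K\Lambda,\qquad n_3=D^{12}K\Lambda.$$
Both algorithms start afresh in each window.

**Algorithm 1 (Coordinator).**

1. Draw a uniform tag $J$ and set $v=(J,0,1)$.
2. Run stages $0,1,\dots,n_0$. In each stage, play $z_t^v$ in every round until $n_3$ successes have occurred in rounds with $\omega_t^v$ idle.
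3. If a stage other than the last ends with a success on arm $a$ in round $t$, use $v=(J,t,a)$ in the next stage.
4. After the last stage, become *connected*. Keep the *final word* $v$ for the rest of the window.

**Algorithm 2 (Follower $i$).** While *searching*, play uniformly at random. For every word $u=(j,t,a)$ whose time lies in this window, examine your successes after round $t$. A success in round $s$ is a *hit* on $u$ if it occurs on arm $z_s^u$.

1. The word is *suspected* once $n_1$ successes have occurred, if at most $D^2\Lambda$ of them were hits.
2. The word is *confirmed* once $n_2$ successes have occurred, if none was a hit.
3. Tag $j$ is *refuted* if some suspected word $(j,t,a)$ has $A_{i,t}=a$.
4. When an unrefuted tag has confirmed words at $n_0$ distinct times, *adopt* the latest of them and stop searching. Break ties arbitrarily.

After adopting a word $v$, a follower obeys Section 6. Here we need only one consequence of those rules. As long as the coordinator plays $z_t^v$ in every round, the follower plays either $z_t^v$ or a uniform arm other than $z_t^v$. The past determines which, and in idle rounds it is always the second.

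The *initialization* consists of the rounds of the window before the coordinator is connected.

### 4.2 Correctness and cost

**Proposition 5 (Initialization).** *Condition on the history before a window, and extend its rewards by zero outside it. With probability at least $1-3(KT)^{-3}$, the following hold.*

1. *The tag $J$ is good for these rewards.*
2. *Followers adopt only the final word, and only during the last stage. If the coordinator connects, all followers have adopted by then.*
3. *The initialization has support at most $CK^3\Lambda^2$.*

*Proof.* By (W), the rewards are now fixed. For a word $u$, put
$$\lambda_u(I)=\frac1K\sum_{t\in I}r_t(z_t^u).$$
Let $I^*(t)$ be the longest interval in the window that starts at $t+1$ and has $\mu\le D^7K\Lambda$. Call a word $u$ with time $t$ in the window *dim* if $\lambda_u(I^*(t))\le D\Lambda$. This property depends only on the rewards and the table.

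*Three likely events.* First, Lemma 4 shows that $J$ is good except with probability $3(KT)^{-4}$.

Second, let $\sigma_0(I)$ count the coordinator's successes in idle rounds of $I$. Let $\sigma_i(I)$ count the successes of follower $i$, and let $h_{i,u}(I)$ count its hits on $u$. Except with probability $(KT)^{-3}$, these counts are balanced for all $I,i,u$.

Third, draw in advance the uniform arms that each follower would use while searching. For every tag that has dim words at $n_0$ or more distinct times, select one dim word at each of the first $n_0$ such times. Require that, for every such tag and every follower, some selected word $(j,t,a)$ has $a$ equal to the arm drawn for that follower in round $t$. This fails with probability at most
$$mM(1-1/K)^{n_0}\le(KT)^{-3}.$$

Assume all three events. The rest of the proof is deterministic. Call a round of the initialization *proper* if statement 2 has not been violated before it. We show that no violation occurs at the end of a proper round.

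*Counts track rewards.* In a proper round, each follower plays any given arm other than the coordinator's with probability at most $1/(K-1)$. In an idle round the same bound holds for the coordinator's arm. The followers' choices are conditionally independent, and
$$\big(1-1/(K-1)\big)^{m-1}\ge1/e.$$

Consider an interval of proper rounds in which the coordinator uses a single word $v$. Up to a factor in $[1/e,1]$:

- $\bar\sigma_0$ equals test (b) of $v$ with the idle symbol, whose mean is $\mu/2$;
- $\bar\sigma_i$ equals test (a), whose mean is $(1-1/K)\mu$, if $i$ is searching;
- $K\bar h_{i,u}$ equals test (c), whose mean is $(K-1)\lambda_u$, if $i$ is searching and $u\ne v$.

Write $X\preceq Y$ for $X\le D\max\{Y,\Lambda\}$, and $X\sim Y$ if this holds in both directions. Applying (1) to the counts and then to the tests, we can choose $D$, depending only on $C_0$, so that
$$\sigma_0(I)\sim\mu(I),\qquad\sigma_i(I)\sim\mu(I),\qquad h_{i,u}(I)\sim\lambda_u(I)\tag{2}$$
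for every proper interval $I$ that meets at most two stages. The last two relations require that $i$ searches throughout $I$. The last also requires that the coordinator does not use $u$ in $I$.

If $u$ has tag $J$, its own test (b) gives $K\lambda_u(I)\ge\mu(I)/4-C_0\Lambda$. So we may also assume
$$\mu(I)/K\preceq\lambda_u(I).\tag{3}$$

*Listening intervals.* A follower who searches throughout a complete stage has more than $n_2$ successes in it. Otherwise (2) would give $\sigma_0\le D^{11}K\Lambda<n_3$.

Fix a follower. Let $I^-(t)$ and $I^+(t)$ run from $t+1$ to its $n_1$-th and $n_2$-th success after $t$. We refer to these intervals only when they are completed in proper rounds while the follower searches. Neither contains a complete stage, so each meets at most two stages. By (2),
$$\mu(I^-(t))\le D^7K\Lambda<\mu(I^+(t)).$$
Hence
$$I^-(t)\subseteq I^*(t)\subseteq I^+(t).\tag{4}$$

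*The true tag is adopted.* Suppose that a word $u$ with tag $J$, not used by the coordinator, is suspected. On its interval $I^-$, relations (2) and (3) give in turn
$$\lambda_u\le D^3\Lambda,\qquad\mu\le D^4K\Lambda,\qquad\sigma_i\le D^5K\Lambda<n_1.$$
This is a contradiction. Thus only words that the coordinator uses can be suspected or confirmed under tag $J$.

Each such word $(J,t,a)$ records a success of the coordinator, so $A_{i,t}\ne a$. Therefore $J$ is never refuted. Moreover, a follower cannot hit the coordinator's current word. A searching follower therefore confirms the word of each stage $1,\dots,n_0$ before that stage is over. Tag $J$ becomes eligible during the last stage, and its latest confirmed word is the final word.

*No other tag is adopted.* Let $u$ have tag $j\ne J$. If $u$ is confirmed, then (2) gives $\lambda_u(I^+)\le D\Lambda$, so $u$ is dim by (4). If $u$ is dim, then (4) and (2) give $h_{i,u}(I^-)\le D^2\Lambda$, so $u$ is suspected as soon as $I^-$ is complete.

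Suppose that $j$ has confirmed words at $n_0$ distinct times. These words are dim. Hence all selected words of $j$ have times no later than the latest confirmed one. Their intervals $I^-$ are complete, so all of them are suspected. By the third event, one of them refutes $j$.

This proves statement 2. Finally, (2) bounds the support of each stage, complete or not, by $KDn_3$. There are at most $n_0+1$ stages, which gives statement 3. $\square$

## 5 The slow-fast learner

Freezing the followers' arms for a block costs an amount proportional to a variance of the block's total rewards. We show that the coordinator earns this amount back by learning faster on the remaining arms, by a factor of order $m$.

Set
$$H=\Big\lceil\sqrt{KT\Lambda/m}\Big\rceil,\qquad\beta=\frac1{8H},\qquad\eta=\frac\beta{16m},\qquad\gamma=\frac{C_0K\Lambda}H.$$
We assume $T\ge4C_0^2mK\Lambda$, so that $\gamma\le1/2$.

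### 5.1 Sampling without replacement

Given scores $G\in\mathbb R^K$, put $w_a=e^{\eta G(a)}$. Let $X_a$ be independent standard exponential variables, and say that arm $a$ *arrives* at time $\tau_a=X_a/w_a$. The order of arrival is a weighted sample without replacement.

Let $U$ be the first $m-1$ arms to arrive. Put
$$F=[K]\setminus U,\qquad W_U=\sum_{a\in F}w_a,\qquad q_a=\mathbf 1\{a\in F\}\,w_a/W_U.$$
Given $U$, the $m$-th arrival has law $q$. Let $\theta_a$ be the probability that $a$ is among the first $m$ arrivals, and let $\bar q=\mathbb Eq$, so that $\bar q\le\theta$. Define
$$\Phi(G)=\mathbb E\max_{|S|=m}\sum_{a\in S}\big(G(a)-\eta^{-1}\log X_a\big)$$
and
$$\mathcal V(y)=\mathbb E\operatorname{Var}_q(y)=\sum_{a<b}\mathbb E[q_aq_b]\,(y_a-y_b)^2.$$

**Lemma 6 (Potential and sampling bounds).**

1. *We have $\Phi(G)\ge\max_{|S|=m}G(S)$ and $\Phi(0)\le m(1+\log K)/\eta$.*
2. *For $y\in[0,5H]^K$, we have $\Phi(G+y)\le\Phi(G)+\langle\theta,y\rangle+m\eta\mathcal V(y)$.*
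3. *With $\nu_a=\mathbb E[\mathbf 1\{a\in F\}/q_a]$, we have $\langle\bar q,\nu\rangle\le mK$ and $\langle\theta,\nu\rangle\le m^2K$.*

*Proof.* The mean of $-\log X_a$ is Euler's constant, which lies in $[0,1]$. Also, $\min_aX_a$ has the law of $X_1/K$. These facts give statement 1.

The maximizing set in $\Phi$ consists of the first $m$ arrivals, so $\nabla\Phi=\theta$. This gradient is a rational function of $w$ and hence is smooth. If $\tau$ is the $m$-th arrival time among arms other than $a$, then $\theta_a=1-\mathbb Ee^{-w_a\tau}$.

For $b\ne a$, differentiate under the expectation; the derivative of the integrand is bounded. This gives $\partial\theta_a/\partial G(b)=-\eta k_{ab}$, where
$$k_{ab}=\mathbb E\big[w_a\tau_be^{-w_a\tau_b}\mathbf 1\{\tau=\tau_b\}\big]=\mathbb E\big[w_a\tau_b\mathbf 1\{b\text{ arrives }m\text{-th},\ a\in F\}\big].$$
Given the order of arrival, the first $m$ waiting times are exponential with rates at least $W_U$. Their sum has mean at most $m/W_U$. Therefore $k_{ab}\le m\,\mathbb E[q_aq_b]$.

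Since $\sum_a\theta_a=m$, the rows of the Hessian sum to zero. Hence
$$y^\top\nabla^2\Phi(G)\,y=\eta\sum_{a<b}k_{ab}(y_a-y_b)^2\le m\eta\mathcal V(y).$$
Along the segment from $G$ to $G+y$, each weight grows by a factor in $[1,e^{5\eta H}]$. The quantity $\mathbb E[q_aq_b]$ is a sum of products of $m+1$ sampling probabilities, so it grows by a factor of at most $e^{5\eta H(m+1)}\le2$. Taylor's theorem gives statement 2.

For statement 3, let $U^*$ consist of the $m-1$ heaviest arms, and put $W_*=W_{U^*}$. In each of the first $m$ draws, the remaining weight is at least $W_*$. Thus $\bar q_a\le w_a/W_*$ and $\theta_a\le mw_a/W_*$.

An arm $b\in U^*$ misses $U$ only if some arm outside $U^*$ arrives before it. This has probability $W_*/(W_*+w_b)$. Consequently
$$\mathbb EW_U\le W_*+\sum_{b\in U^*}\frac{w_bW_*}{W_*+w_b}\le mW_*.$$
So $\nu_a\le mW_*/w_a$, and both bounds follow. $\square$

### 5.2 The learner

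The following description separates learning from communication. The choices in steps 2 and 4 may depend on $U$ and on everything that has happened before them.

**Algorithm 3 (One block).** The scores $G$ are initially zero.

1. Draw $U$ from the current scores, using fresh randomness. Set $\hat g=0$ and $\kappa=0$.
2. Before each round, the environment declares whether the round is *active*. If so, it fixes effective rewards $0\le\tilde r_t(a)\le r_t(a)$ for $a\in F$. No round is active once some $\hat g(a)$ exceeds $3H$.
3. In an active round, let $q_t(a)\propto q_ae^{\beta\hat g(a)}$ and $p_t=(1-\gamma)q_t+\gamma\,\mathrm{Unif}(F)$. Draw $j_t\sim p_t$. For each $a\in F$, add
$$\hat r_t(a)=\mathbf 1\{j_t=a\}\,\tilde r_t(a)/p_t(a)$$
to $\hat g(a)$, and add $\eta/p_t(a)$ to $\kappa(a)$.
4. At the end of the block, the environment supplies counts $0\le\tilde g(a)\le g(a)$ for $a\in U$. Here $g$ is the vector of true total rewards in the block.
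5. Add $y$ to $G$, where $y=\tilde g$ on $U$ and $y=\hat g+\kappa$ on $F$.

For $a\in F$, let $\tilde g(a)$ be the sum of $\tilde r_t(a)$ over active rounds. The block's *payoff* and *lost reward* are
$$P=\tilde g(U)+\sum_{t\text{ active}}\tilde r_t(j_t),\qquad\Delta=g-\tilde g\ge0.$$

### 5.3 Learning bound

**Proposition 7 (Learning).** *Suppose that there are $B$ blocks of length at most $H$, and that each block's vector $g$ is determined before its set $U$ is drawn. With sums taken over blocks,*
$$\mathbb E\Big[\max_{|S|=m}\sum g(S)-\sum P\Big]\le Cm^2H\Lambda+CmK\Lambda B+3\,\mathbb E\sum\|\Delta\|_1.$$

*Proof.* Condition on the history before one block. Then $G,g,\theta$ and $\mathcal V$ are fixed.

Since $1/p_t(a)\le K/\gamma\le H$, we always have $\hat g\le4H$ and $\kappa\le H$. Thus $y\in[0,5H]^K$. Also $e^{\beta\hat g(a)}\in[1,2]$, which gives $p_t(a)\ge q_a/4$.

Put $\xi=\hat g-\tilde g$ on $F$ and $\xi=0$ on $U$. Then
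$$y=g-\Delta+\xi+\kappa.$$
Given $U$, the vector $\xi$ is a sum of martingale differences. Therefore
$$\mathbb E[\xi\mid U]=0,\qquad\mathbb E\xi_a^2\le4H\nu_a,\qquad\mathbb E\kappa_a\le4\eta H\nu_a.\tag{5}$$

*Growth of the potential.* Since $\mathcal V$ is a nonnegative quadratic form,
$$\mathcal V(y)\le4\big(\mathcal V(g)+\mathcal V(\Delta)+\mathcal V(\xi)+\mathcal V(\kappa)\big).$$
Every vector $x$ satisfies $\mathcal V(x)\le\sum_a\bar q_ax_a^2$. With (5) and Lemma 6(3), this gives
$$\mathcal V(\Delta)\le H\|\Delta\|_1,\qquad\mathbb E\mathcal V(\xi)\le4HmK,$$
$$\mathcal V(\kappa)\le H\langle\theta,\kappa\rangle,\qquad\mathbb E\langle\theta,\kappa\rangle\le4\eta Hm^2K=mK/32.$$
Now apply Lemma 6(2). Since $4m\eta=\beta/4=1/(32H)$, we obtain
$$\mathbb E[\Phi(G+y)-\Phi(G)]\le\langle\theta,g\rangle+\frac\beta4\mathcal V(g)+\mathbb E\|\Delta\|_1+mK.\tag{6}$$

*Gain of the coordinator.* Let $f(x)=\beta^{-1}\log\sum_{a\in F}q_ae^{\beta x_a}$. Telescoping, and using $e^s\le1+s+s^2$ for $s\le1$, gives
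$$f(\hat g)\le\sum_{t\text{ active}}\big(\langle q_t,\hat r_t\rangle+\beta\langle q_t,\hat r_t^2\rangle\big).$$
Each summand has conditional mean at most $\langle p_t,\tilde r_t\rangle+\gamma+2\beta K$. The coordinator's expected payoff is therefore at least $\mathbb Ef(\hat g)-CK\Lambda$.

The function $f$ is convex, and its partial derivatives lie in $[0,1]$. By (5) and Jensen's inequality,
$$\mathbb E[f(\hat g)\mid U]\ge f(g)-\mathbb E[\Delta(F)\mid U].$$
For $s\in[0,1]$, the second derivative of $s\mapsto f(sg)$ is $\beta$ times the variance of $g$ under the law proportional to $q_ae^{s\beta g_a}$. That law is at least $q/2$ in every coordinate, so the variance is at least $\operatorname{Var}_q(g)/2$. Hence
$$f(g)\ge\langle q,g\rangle+\frac\beta4\operatorname{Var}_q(g).$$
Finally, $\mathbb E[g(U)+\langle q,g\rangle]=\langle\theta,g\rangle$. Adding the followers' counts gives
$$\mathbb EP\ge\langle\theta,g\rangle+\frac\beta4\mathcal V(g)-\mathbb E\|\Delta\|_1-CK\Lambda.\tag{7}$$

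*Summation.* The variance terms in (6) and (7) cancel. Sum over blocks and apply Lemma 6(1) to the final scores $G_{\rm end}$:
$$\mathbb E\max_SG_{\rm end}(S)\le\frac{m(1+\log K)}\eta+\mathbb E\sum P+2\,\mathbb E\sum\|\Delta\|_1+CmK\Lambda B.$$

It remains to compare scores with rewards. In an active round with $a\in F$, the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ shows that
$$\exp\big(\eta\tilde r_t(a)-\eta\hat r_t(a)-\eta^2/p_t(a)\big)$$
has conditional mean at most one. Thus $Z_a=-\sum(\xi_a+\kappa_a)$ satisfies $\mathbb Ee^{\eta Z_a}\le1$, and $\mathbb E\max_aZ_a\le\eta^{-1}\log K$. Since $\sum g=G_{\rm end}+\sum\Delta+Z$ and $1/\eta=128mH$, the proposition follows. $\square$

## 6 Assignment and score communication

Cut each window into blocks of length $H$, the last possibly shorter. There are $B\le T/H+N$ blocks. Write $(z_t,\omega_t)$ for the row of the final word. To *step aside* is to play a uniform arm other than $z_t$.

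### 6.1 The protocol in one block

A follower starts each block *waiting*, or becomes waiting when it adopts a word. It may then become *pending*, and then *settled*. The coordinator starts each block *collecting*, or begins collecting when it connects. It may then become *instructing*, and then *playing*. Partly received messages are erased at each block boundary.

A follower's *report* has two fields: the last block in which it became pending, and its number of successes on its assigned arm during the rest of that block. Initially the report is $(0,0)$.

The *instruction* for follower $i$ consists of its assigned arm $a_i\in U$ and a *spare arm* $a^\circ$. The spare arm is an arm of least weight in $F$. Reports and instructions each fit in $2\Lambda$ bits.

**Algorithm 4 (Coordinator).**

- *Collecting.* Play $z_t$. On a success with $\omega_t=\mathrm{UP}(i,\ell,c)$, record that bit $\ell$ of report $i$ is $c$. Once all reports are known, perform the score update for the last block in which a set $U$ was drawn, if any. A report naming a different block counts as zero. Then draw a new set $U=\{a_1,\dots,a_{m-1}\}$ and begin instructing.
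- *Instructing.* Step aside if $\omega_t=\mathrm{DOWN}(i,\ell,c)$ and bit $\ell$ of instruction $i$ is $c$. Otherwise play $z_t$. After a success on $\mathrm{ACK}(i)$ for every $i$, begin playing.
- *Playing.* Follow step 3 of Algorithm 3, using the observed rewards.

**Algorithm 5 (Follower $i$).**

- *Waiting.* Play $z_t$ on $\mathrm{DOWN}(i,\cdot,\cdot)$ and on $\mathrm{ACK}(i)$. Also play $z_t$ on $\mathrm{UP}(i,\ell,c)$ if bit $\ell$ of the report differs from $c$. Otherwise step aside. On a success with $\omega_t=\mathrm{DOWN}(i,\ell,c)$, record that bit $\ell$ of the instruction is $c$. Once all bits are known, become pending.
- *Pending.* If $\omega_t=\mathrm{GO}(i)$ and $z_t\in\{a_i,a^\circ\}$, play $z_t$ and become settled on a success. In every other round, play $a^\circ$ if $z_t=a_i$, and play $a_i$ if not.
- *Settled.* Play $a_i$.

A *fault* is a bad tag, a violation of Proposition 5(2), or an estimate $\hat g(a)$ exceeding $3H$. A round is *regular* if no fault has occurred before its arms are chosen. If a fault makes some rule meaningless, the player concerned acts arbitrarily.

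### 6.2 Correctness and cost

**Lemma 8 (Exchange).** *In regular rounds, every recorded bit is correct, and no follower is waiting while the coordinator is playing. In each block, the regular rounds spent collecting or instructing have support at most $CmK\Lambda^2$.*

*Proof.* Before it starts instructing, the coordinator is always on $z_t$. No follower can then record a bit, so all followers are waiting during collection.

Every question that names a wrong bit is blocked by a collision. A waiting follower also blocks its own ACK question, so play starts only when nobody is waiting. Until then the coordinator blocks every GO question, so nobody settles. This proves the first sentence.

A pending follower avoids $z_t$ except on its own GO question. Hence, before play starts, a question about follower $i$ cannot be blocked by another follower.

Divide the exchange into three intervals: collecting, instructing while someone is waiting, and instructing while nobody is waiting. Each interval is over once every question in $\Omega$ has appeared in it in a round with $r_t(z_t)=1$.

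Remove the last round of such an interval, and call the rest $I$. Some test (b) vanishes on $I$. Its mean is $\mu(I)/(2|\Omega|)$, so (1) gives $\mu(I)\le4C_0|\Omega|\Lambda$. The removed round has support at most $K$, and the bound follows. $\square$

During play, pending followers occasionally leave their arms and visit the spare arm. Let $L_i$ be the sum of $r_t(a_i)+r_t(a^\circ)$ over the regular playing rounds of a block in which follower $i$ is away from $a_i$.

**Lemma 9 (Settling).** *In each block, $\mathbb EL_i\le Cm\Lambda^2$.*

*Proof.* Let $I$ be the interval of regular playing rounds in which $i$ is pending, and put
$$\rho=\sum_{t\in I}\big(r_t(a_i)+r_t(a^\circ)\big).$$
The follower is away only when $z_t\in\{a_i,a^\circ\}$. Four tests of type (d) give
$$L_i\le4\rho/K+4C_0\Lambda.$$

Let $Q$ count the rounds of $I$ with $\omega_t=\mathrm{GO}(i)$, $z_t\in\{a_i,a^\circ\}$ and $r_t(z_t)=1$. Two tests of type (e) give
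$$Q\ge\frac{\rho}{4K|\Omega|}-2C_0\Lambda.$$

In a round counted by $Q$, no other follower is on $z_t$. The coordinator never plays $a_i$. It plays $a^\circ$ with probability at most $2/3$, because $|F|\ge2$, the spare arm has least weight, and $e^{\beta\hat g}\in[1,2]$. So each such round settles $i$ with conditional probability at least $1/3$, and $\mathbb EQ\le3$.

It follows that $\mathbb E\rho\le CK|\Omega|\Lambda$, which proves the lemma. $\square$

## 7 Proof of the main theorem

We first prove that, for any known partition into $N$ windows satisfying (W),
$$R_T\le Cm^{3/2}\sqrt{KT}\,\Lambda^{3/2}+CK^3\Lambda^2N.\tag{8}$$
If $T<4C_0^2mK\Lambda$, this follows from $R_T\le mT$. Assume otherwise, and start with binary rewards.

**Faults are rare.** Fix a block and an arm. The variables $(\gamma/K)\hat r_t(a)$ in regular playing rounds lie in $[0,1]$, and their conditional means sum to at most $\gamma H/K=C_0\Lambda$. If their sum is balanced, then $\hat g(a)\le3H$.

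Combine this with Proposition 5 and take a union bound. With probability at least $1-C(KT)^{-2}$, there is no fault and every initialization has support at most $CK^3\Lambda^2$.

**The protocol runs the learner.** Declare a round active if it is regular and the coordinator is playing. In such a round the followers' arms are determined by the past, so we may set
$$\tilde r_t(a)=r_t(a)\mathbf 1\{\text{no follower plays }a\}\qquad(a\in F).$$
Let $\tilde g(a_i)$ count the successes of follower $i$ on $a_i$ in the regular rounds in which it is pending or settled.

For the analysis, draw each block's exponential variables at the start of that block. They define $U$ even if the coordinator never uses them. In that case $y=0$.

By Lemma 8, the coordinator collects every outstanding count before it draws a new set. Until a fault occurs, its scores at each draw therefore equal those of Algorithm 3. After a fault, no rounds are active and no further successes are counted.

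Thus Algorithm 3 is defined on every sample path, without conditioning on a likely event. Its total payoff is at most the players' reward. By (W), each vector $g$ is determined before its set $U$ is drawn. Proposition 7 applies.

**Lost reward.** In a regular playing round, reward is lost only when a follower is away from its arm. Every other regular round belongs to an initialization or an exchange. Proposition 5 and Lemmas 8 and 9 give
$$\mathbb E\sum\|\Delta\|_1\le CK^3\Lambda^2N+C(mK+m^2)\Lambda^2B+KT\cdot C(KT)^{-2}.$$
Since $B\le T/H+N$, Proposition 7 yields
$$R_T\le C\big(m^2H\Lambda+mK\Lambda^2T/H+K^3\Lambda^2N\big).$$
The choice of $H$ gives (8).

**Real rewards.** Let each player replace its observation $Y$ by a private Bernoulli variable of mean $Y$. At most one player has a positive observation on each arm. The execution therefore has the same law as one with rewards
$$r'_t(a)=\mathbf 1\{V_{t,a}<r_t(a)\},$$
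where the $V_{t,a}$ are independent and uniform on $[0,1]$. Treating them as part of the adversary's randomness preserves (W).

The players' expected reward is unchanged. For each arm, $\sum_t(r_t(a)-r'_t(a))$ is a martingale with bounded increments, so the expected maximum over arms is at most $C\sqrt{T\log K}$. The expected comparator reward under $r$ thus exceeds that under $r'$ by at most $Cm\sqrt{T\log K}$. This term is absorbed in (8).

**The logarithm in the second term.** If $N\le\sqrt T$, then $\Lambda\le C\log(KT/N)$, and (8) is the required bound.

Otherwise put $T'=\lfloor(T/N)^2\rfloor$, and restart the whole strategy every $T'$ rounds. There are at most $2T/T'\le4N$ segments. Cutting the windows at their boundaries leaves at most $5N$ windows, and (W) still holds. Regret is at most the sum of the segment regrets. By (8), this sum is at most
$$C\big(K^2T/\sqrt{T'}+K^3N\big)\log^2(KT')\le CK^3N\log^2(KT/N).$$

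**Computation.** The table has $(KT)^{O(1)}$ entries. A searching follower maintains a constant number of counters per word. All other steps use polynomially many arithmetic operations, exponentials and random draws. This proves Theorem 1. $\square$

## 8 The lower bound

*Proof of Theorem 2.* For the first term, give reward $1$ to arms $1,\dots,m-1$ in every round. Give reward $1$ also to exactly one of arms $m$ and $m+1$, chosen by a fresh fair coin. All other rewards are zero.

The players earn at most $(m-\frac12)T$ in expectation. The best set earns $(m-\frac12)T+|X-T/2|$, where $X$ is binomial with parameters $T$ and $1/2$. Khintchine's inequality gives $\mathbb E|X-T/2|\ge\sqrt{T/8}$.

**The adversary.** For the second term, put
$$j=\min\{\lfloor m/2\rfloor,K-m\},\qquad n=m+j,\qquad x=m/n\ge2/3.$$
Call an arm *served* if exactly one player chooses it. Arms outside $[n]$ always have reward zero. Arms in $[n]$ have baseline reward $1/2$ in every round.

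At each window start $t_k$, let $\pi_a$ be the probability that $a$ is served in round $t_k$, conditional on the actions through round $\varphi(t_k)$. In that round, add a bonus of $1/2$ to every arm $a\in[n]$ with $\pi_a<x$. This recursively defines a deterministic adversary that respects the schedule.

Compare the players with a uniformly random $m$-subset of $[n]$. In each round, the baseline contributes regret at least half the number of colliding players. In round $t_k$, the bonus contributes conditional expected regret $\frac12\sum_{a\in[n]}(x-\pi_a)_+$.

**Players who have not collided are independent.** Fix $k$, and condition on the actions through round $\varphi(t_k)$. These actions determine all rewards and observations up to that round. The conditioning event is therefore an intersection of events that each concern one player's private randomness. So the players' randomness remains independent.

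The rounds strictly between $\varphi(t_k)$ and $t_k$ carry only baseline rewards. For each player, define a *ghost* with the same randomness, who receives the feedback of a collision-free execution in those rounds. The ghosts' actions in round $t_k$ are independent. Let $p_i$ be their laws, and let $\pi'_a$ be the probability that the ghosts serve $a$.

A served arm holds an odd number of players, so
$$\pi'_a\le\frac12\Big(1-\prod_i(1-2p_i(a))\Big).$$
This exceeds $1/2$ only if some $p_i(a)>1/2$, which can happen for at most $m$ arms. Hence
$$\sum_{a\in[n]}(x-\pi'_a)_+\ge j/6.$$

Let $u$ be the conditional expected number of players who collide at least once strictly between $\varphi(t_k)$ and $t_k$. Every other player acts as its ghost in round $t_k$. Moving one player changes the status of at most two arms, so $\sum_a|\pi_a-\pi'_a|\le2u$.

The interval $(\varphi(t_k),t_k]$ therefore contributes conditional expected regret at least
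$$\frac u2+\frac12\Big(\frac j6-2u\Big)_+\ge\frac j{24}.$$
These $N$ intervals are disjoint because $\varphi(t_{k+1})\ge t_k$. All other rounds contribute nonnegative regret. Since $j\ge\min\{m,K-m\}/3$, the theorem follows. $\square$

Corollary 3 follows from Theorems 1 and 2 with $N=\lceil T/d\rceil$.

## A Public construction

*Proof of Lemma 4.* Fix a reward matrix, and suppose that it has at least $3KT$ bad tags. Choose one unbalanced test for each bad tag. That test involves rows of the tag itself and of at most one other tag.

Join two bad tags when the chosen test of one involves the other. Every subgraph has at most as many edges as vertices, so the graph is $3$-colorable. There is thus a set $\mathcal J$ of $KT$ bad tags whose chosen tests involve no other member of $\mathcal J$.

Now fix any set $\mathcal J$ of this size, and condition on the rows of all tags outside it. For $j\in\mathcal J$, let $\mathcal B_j$ be the event that $j$ has an unbalanced test involving no other member of $\mathcal J$. These events are conditionally independent.

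Given all other rows, a test of $v$ is a sum of independent $[0,1]$-valued variables. Each tag has $(KT)^{O(1)}$ tests. For large enough $C_0$, (1) therefore gives $\Pr(\mathcal B_j)\le1/(4M)$.

A union bound over reward matrices and sets $\mathcal J$ bounds the failure probability by
$$2^{KT}M^{KT}(4M)^{-KT}=2^{-KT}.\qquad\square$$
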